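\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W_2}
\def\C{\mathscr C}\def\F{\mathscr F}\def\L{\mathscr L}\def\I{\mathcal I}
\def\vv{\varepsilon}\def\dd{\delta}\def\si{\sigma}\def\d{\mathrm d}
\def\Id{\mathrm{Id}}\def\tr{\operatorname{tr}}\def\Dir{\boldsymbol\delta}
\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bZ{\mathbf Z}
\def\hh{\mathsf h}\def\A{\mathsf A}\def\tE{\widetilde{\mathbb E}}
\def\8{\infty}

\title{\bf Efficient least squares estimation for path-distribution dependent SDEs at every sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
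One trajectory of a path-distribution dependent stochastic differential equation with noise level $\vv$ is observed at $n$ equally spaced times. We construct a weighted least squares contrast by averaging the coefficients over Brownian bridges placed between the observations. Without any differentiability of the coefficients, this contrast gives the law of the observations up to $O(\vv+n^{-1/2})$ in total variation. Under first order differentiability and identifiability conditions, the model is locally asymptotically normal and the estimator is efficient, with no balance condition between $\vv$ and $n$. When the diffusion coefficient depends on the law, the rate for a drift parameter can improve from $\vv$ to $\min(\vv,n^{-1/2})$. Linear interpolation can replace the bridges in all such models if and only if $\vv^2\log n\to0$.
\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) used as a model usually contains unknown constants, and these have to be recovered from finitely many values of one trajectory. On a fixed time interval, a natural framework lets the noise level $\vv$ tend to zero and the number $n$ of observations tend to infinity. The first is a property of the system and the second a property of the measuring device. One would therefore like results that do not tie them together.

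For Markov equations the theory is extensive. See \cite{Ku} for continuous observation and \cite{LSS} for the least squares estimator (LSE) under L\'evy noise. S{\o}rensen and Uchida \cite{SU} estimate drift and diffusion parameters by a Gaussian contrast when $n\vv^2$ is bounded below. Gloter and S{\o}rensen \cite{GS} weaken this to a polynomial relation, for smooth coefficients. Contrasts centred at the noiseless trajectory are studied in \cite{GC,GLV}, and scalar diffusions are compared with their Euler schemes as statistical experiments in \cite{GL14,Ma}.

Less is known when the coefficients depend on the past or on the law. Genon-Catalot and Lar\'edo \cite{GL21} treat continuously observed scalar McKean--Vlasov equations. Nemoto and Shimizu \cite{NS} prove joint asymptotic normality from discrete data when $n\vv^2\to\8$. Their coefficients are smooth functions of the state and of a linear functional of the past, with no dependence on the law. For general path-distribution dependent coefficients, Ren and Wu \cite{RW} prove that
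\begin{equation}\label{RWlim}
\vv^{-1}(\hat\theta-\theta_0)\to I^{-1}(\theta_0)\int_0^T\Upsilon(X^0_s,\theta_0)\,\d B(s)\quad\text{in probability},
\end{equation}
and they extend this to monotone drifts in \cite{RW2}. Their contrast is evaluated on the Euler--Maruyama chain rather than on observations of the solution. It also contains the law of that chain under the unknown value $\theta_0$. Optimality is not considered.

In this paper the estimator is a function of the actual observations. We prove the following results.
\begin{enumerate}
\item[(a)] Under Lipschitz and ellipticity assumptions alone, the contrast gives the law of the observations up to $C(\vv+n^{-1/2})$ in total variation, for all $\vv$ and $n$ (Theorem \ref{th1}).
\item[(b)] The model is locally asymptotically normal with information $\vv^{-2}I_b+nI_\si$, and the LSE is efficient (Theorem \ref{th2}). Already in the model of \cite{RW}, the parameter enters the diffusion coefficient through the law, and the rate $\vv$ in \eqref{RWlim} can then be beaten (Example \ref{ex}). A limit of the form \eqref{RWlim} is available from the actual observations for all sequences $(\vv,n)$ (Remarks \ref{thin} and \ref{oracle}).
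\item[(c)] Memory creates an obstruction which Markov equations do not have. If the unobserved past is filled in by linear interpolation, the estimator can be asymptotically biased as soon as $\vv^2\log n$ does not tend to zero. This threshold is exact (Theorem \ref{th3}).
\end{enumerate}

The source of (c) is the following. The past of the solution differs from its interpolant by about $\vv\sqrt{(\log n)/n}$; this is the logarithm in the strong error bound for path-dependent Euler schemes \cite{CL}. The likelihood, however, is sensitive to errors of order $n^{-1/2}$ in the diffusion coefficient. The main step of the paper, Lemma \ref{hidden}, shows that a Lipschitz functional of the past can be predicted from the data within $O(\vv n^{-1/2})$, although the past itself cannot.

Several ingredients are borrowed. The form of the contrast comes from \cite{SU}, and centring at the noiseless trajectory from \cite{GC,GLV}. Brownian bridge corrections are classical in simulation; see, e.g., \cite{Go}. Lemma \ref{onestep} iterates the device of freezing the coefficients on a short final interval \cite{FP,DR}. Lemma \ref{chain} is a form of an inequality in \cite{KLS}. The contribution of the law to the Fisher information is known for samples of many particles \cite{DH,HP}. Unlike \cite{NS}, we take the initial segment to be deterministic. We do not study the numerical cost of the estimator.

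Section \ref{s2} contains the assumptions and the construction of the LSE. Sections \ref{s3}, \ref{s4} and \ref{s5} prove (a), (b) and (c), respectively. The letters $c,C$ stand for positive constants which do not depend on $\vv$, $n$, $\theta$ or the data.

\section{Preliminaries}\label{s2}

Fix $r_0,T>0$. Let $\C=C([-r_0,0];\R^d)$, with the uniform norm $\|\cdot\|_\8$. For a continuous path $f$ on $[-r_0,T]$, write $\|f\|_T$ for its uniform norm and $f_t=f(t+\cdot)\in\C$ for its segment at time $t$. Let $\mathcal P_2(\C)$ be the set of probability measures on $\C$ with finite second moment, with the Wasserstein distance $\W$. We write $\L_\zeta$ for the law of $\zeta$, $\Dir_\zeta$ for a Dirac mass, and $\|\cdot\|_q$ for the norm of $L^q(\P)$. Matrices carry the Hilbert--Schmidt norm $|\cdot|$, and $A^*$ is the transpose of $A$. For probability measures, put
\[
\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|,\qquad \hh^2(P,Q)=\int(\sqrt{\d P}-\sqrt{\d Q})^2 .
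\]

Let $\Theta\subset\R^p$ be bounded and open, and let $B$ be an $m$-dimensional $(\F_t)$-Brownian motion. For a known $\vv\in(0,1)$ and $\theta\in\overline\Theta$, consider
\begin{equation}\label{sde}
\d X(t)=b(X_t,\L_{X_t},\theta)\,\d t+\vv\,\si(X_t,\L_{X_t},\theta)\,\d B(t),\quad t\in(0,T],\qquad X_0=\xi\in\C .
\end{equation}
The true value is $\theta_0\in\Theta$, and $a:=\si\si^*$. In \cite{RW,RW2}, $\si$ has no third argument.

To record which coordinates of $\theta$ affect which coefficient, fix diagonal matrices $\pi_b,\pi_\si$ with entries in $\{0,1\}$ such that $\pi_b+\pi_\si$ is invertible. \emph{If $\si$ depends on the law, we take $\pi_\si=\Id$.} We assume the following.
\begin{enumerate}
\item[({\bf A1})] There are $L,l\ge0$ such that, for all values of the arguments,
\begin{align*}
&\langle\zeta(0)-\zeta'(0),b(\zeta,\mu,\theta)-b(\zeta',\mu,\theta)\rangle\le L\|\zeta-\zeta'\|_\8^2,\\
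&|b(\zeta,\mu,\theta)-b(\zeta',\mu',\theta')|\le L\W(\mu,\mu')\\
&\hspace{25mm}+L(1+\|\zeta\|_\8+\|\zeta'\|_\8)^l\{\|\zeta-\zeta'\|_\8+|\pi_b(\theta-\theta')|\},\\
&|\si(\zeta,\mu,\theta)-\si(\zeta',\mu',\theta')|\le L\{\|\zeta-\zeta'\|_\8+\W(\mu,\mu')+|\pi_\si(\theta-\theta')|\}.
\end{align*}
\item[({\bf A2})] The matrix $a$ is invertible, and $a^{-1}$ is bounded on bounded sets.
\item[({\bf A3})] The path $\xi$ is H\"older continuous. We fix an exponent $\gamma\in(0,1/4]$ for it.
\end{enumerate}
Under ({\bf A1}), equation \eqref{sde} has a unique strong solution $X^{\vv,\theta}$ with $\E\|X^{\vv,\theta}\|_T^2<\8$; see \cite[Theorem 3.1]{HRW}. Let $\mu_t^{\vv,\theta}$ be the law of its segment at time $t$. Let $x^\theta=X^{0,\theta}$ be the noiseless solution, and $x^0=x^{\theta_0}$.

Two more assumptions are needed from Section \ref{s4} on. For $z=(\zeta,\mu,\theta)$ and a direction $\kappa=(\zeta_1,\zeta_2,h)\in\C\times\C\times\R^p$, set
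\[
z+\kappa=(\zeta+\zeta_1,\ \mu(\cdot-\zeta_2),\ \theta+h).
\]
Thus the measure is only translated. With $z_t=(x^0_t,\Dir_{x^0_t},\theta_0)$, define the strict directional derivative (cf.\ \cite{Cl})
\[
D_tF(\kappa)=\lim_{z\to z_t,\ s\downarrow0}\frac{F(z+s\kappa)-F(z)}s .
\]
For locally Lipschitz $F$, the directions in which this limit exists form a linear space, on which $D_tF$ is linear and bounded. Set also
\begin{gather*}
f_0^\theta(t)=b(x^0_t,\Dir_{x^\theta_t},\theta)-b(z_t),\qquad g_0^\theta(t)=a(x^0_t,\Dir_{x^\theta_t},\theta)-a(z_t),\\
\Xi_b(\theta)=\int_0^T|f_0^\theta|^2\d t,\qquad \Xi_\si(\theta)=\int_0^T|g_0^\theta|^2\d t,\qquad
\Lambda=(\vv^{-2}\pi_b+n\pi_\si)^{1/2},
\end{gather*}
where $n$ is the number of observations.
\begin{enumerate}
\item[({\bf B1})] For almost every $t$, $D_tb(\kappa)$ and $D_t\si(\kappa)$ exist for all $\kappa=(0,\zeta_2,h)$. If $b$ or $\si$ depends on the law, then $D_tb(\kappa)$ exists for all $\kappa$.
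\item[({\bf B2})] Along the sequence $(\vv,n)$ considered,
\[
\vv^{-2}\Xi_b(\theta)+n\,\Xi_\si(\theta)\ge c|\Lambda(\theta-\theta_0)|^2,\qquad\theta\in\overline\Theta .
\]
\end{enumerate}

We now construct the estimator. Let $\dd\in(0,T/2]$, $n=\lfloor T/\dd\rfloor$, $t_k=k\dd$ and $\I_k=[t_k,t_{k+1})$. The data are $y=(y_k)_{k\le n}$ with $y_k=X(t_k)$, so that $y_0=\xi(0)$. Let $\bP_\theta$ be the law of $(y_1,\dots,y_n)$.

Fix $R\ge1+\sup_\theta\|x^\theta\|_T$, which is finite by Lemma \ref{stab}. Let $\chi:\C\to\C$ project each value of a path onto the closed ball of radius $R$. For $F\in\{b,\si,a\}$, put
\begin{equation}\label{frozen}
F^\theta(t,\zeta)=F(\chi\zeta,\mu^{\vv,\theta}_t,\theta).
\end{equation}
Let $\Pi$ denote linear interpolation on the grid, extended by zero to $[-r_0,0]$. Let $\beta_0,\dots,\beta_{n-1}$ be independent $m$-dimensional Brownian bridges on $\I_0,\dots,\I_{n-1}$, each extended by zero outside its cell. Expectation over these auxiliary variables is denoted by $\tE$. From $y_0,\dots,y_k$ we build the paths
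\begin{equation}\label{recon}
Y^{\theta,k}=x^\theta+\big(\Pi(y-x^\theta)\big)(\cdot\wedge t_k),\qquad
H^{\theta,k}=Y^{\theta,k}+\vv\sum_{j<k}s_j^\theta\beta_j,
\end{equation}
where $s_j^\theta=\si^\theta(t_j,Y^{\theta,j}_{t_j})$. For $t\in\I_k$, set
\[
\bar F^\theta(t,y)=\tE F^\theta(t,H_t^{\theta,k}).
\]
Finally, let
\[
m_k(\theta)=\int_{\I_k}\bar b^\theta(t,y)\d t,\qquad V_k(\theta)=\frac1\dd\int_{\I_k}\bar a^\theta(t,y)\d t,\qquad P_k(\theta)=y_{k+1}-y_k-m_k(\theta).
\]
The contrast function is
\begin{equation}\label{contrast}
\Psi(\theta)=\sum_{k=0}^{n-1}\Big\{\vv^{-2}\dd^{-1}P_k^*(\theta)V_k(\theta)^{-1}P_k(\theta)+\log\det V_k(\theta)\Big\}.
\end{equation}
It is continuous in $\theta$. The LSE $\hat\theta_{n,\vv}$ is any measurable minimiser of $\Psi$ on $\overline\Theta$.

\begin{rem}\label{remB2}
({\bf B2}) is an identifiability condition. It holds for \emph{every} sequence $(\vv,n)$ if
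\[
\Xi_b(\theta)\ge c|\pi_b(\theta-\theta_0)|^2\quad\text{and}\quad\Xi_\si(\theta)\ge c|\pi_\si(\theta-\theta_0)|^2 .
\]
The second inequality is void when $\si$ depends only on the path. When $\pi_b=\Id$ and $n\vv^2$ is bounded, the first inequality is enough.
\end{rem}

\begin{rem}
({\bf B1}) asks for no derivative of $\si$ in the path, and for no second derivatives. It allows the running maximum, when $x_t^0$ has a unique maximiser, and the standard deviation of the law. Some such condition is necessary. Take $b=\theta+|\int\zeta(0)\mu(\d\zeta)|$, $\si=1$ and $\xi=0$. Then $X=x^\theta+\vv B$, with $x^\theta(t)=\theta(e^t-1)$ for $\theta\ge0$ and $x^\theta(t)=\theta(1-e^{-t})$ for $\theta\le0$. Local asymptotic normality fails at $\theta_0=0$.
\end{rem}

\section{The Gaussian approximation of the likelihood}\label{s3}

Since $m_k$ and $V_k$ depend only on $y_0,\dots,y_k$, the formula
\[
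\bQ_\theta(\d y)=(2\pi\vv^2\dd)^{-nd/2}e^{-\Psi(\theta)/2}\,\d y_1\cdots\d y_n
\]
defines a probability measure. Its transition kernels are
\[
Q_k(y)=\mathcal N\big(y_k+m_k(\theta),\vv^2\dd V_k(\theta)\big).
\]
Our first main result compares it with the true law of the data.

\begin{thm}\label{th1}
Under {\rm({\bf A1})--({\bf A3})}, for all $\vv\in(0,1)$ and $\dd\in(0,T/2]$,
\[
\sup_{\theta\in\overline\Theta}\|\bP_\theta-\bQ_\theta\|_{TV}\le C(\vv+\sqrt\dd).
\]
\end{thm}

\begin{rem}\label{bayes}
For a loss with values in $[0,1]$, the risks of any decision rule under $\bP_\theta$ and $\bQ_\theta$ differ by at most $C(\vv+\sqrt\dd)$. Hence, for every prior, a Bayes rule computed from $e^{-\Psi/2}$ has true Bayes risk within $2C(\vv+\sqrt\dd)$ of the optimum. This needs neither differentiability nor identifiability.
\end{rem}

The proof rests on four lemmas. We assume ({\bf A1})--({\bf A3}) throughout the section.

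\begin{lem}\label{stab}
Let $\vv\in[0,1)$ and $q\ge2$. Suppose that $X'$ solves \eqref{sde} with an additional term $e_1(t)\d t+e_2(t)\d B(t)$, and that $\E\|X'\|_T^2<\8$. Then
\begin{equation}\label{st0}
\E\|X^{\vv,\theta}-X'\|_T^q\le C_q\int_0^T\E(|e_1|^q+|e_2|^q)\,\d t .
\end{equation}
Consequently, all moments of $\|X^{\vv,\theta}\|_T$ are bounded uniformly in $(\vv,\theta)$, and
\begin{equation}\label{st1}
\begin{gathered}
\big\|\|X^{\vv,\theta}-x^\theta\|_T\big\|_2\le C\vv,\qquad \W(\mu_t^{\vv,\theta},\mu_s^{\vv,\theta})\le C|t-s|^\gamma,\\
\big\|\|X^{\vv,\theta}-X^{\vv,\theta'}\|_T\big\|_2\le C(|\pi_b(\theta-\theta')|+\vv|\theta-\theta'|).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Write $D=X^{\vv,\theta}-X'$ and $\d D=f\,\d t+g\,\d B$. By ({\bf A1}), both $\langle D(t),f(t)\rangle$ and $|g(t)|^2$ are at most
\[
C(\|D_t\|_\8^2+\E\|D_t\|_\8^2+|e_1(t)|^2+|e_2(t)|^2).
\]
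Apply It\^o's formula to $|D|^2$ and localise. The Burkholder--Davis--Gundy (BDG), Young and Gronwall inequalities give \eqref{st0}, first for $q=2$ and then for $q>2$.

The choice $X'=\xi(\cdot\wedge0)$ gives the moment bounds. The choices $X'=x^\theta$ and $X'=X^{\vv,\theta'}$ give the first and third bounds in \eqref{st1}. By the moment bounds, the increments of $X^{\vv,\theta}$ on $[0,T]$ are $O(|t-s|^{1/2})$ in every $L^q$. Kolmogorov's criterion and ({\bf A3}) then give the second bound.
\end{proof}

In the rest of this section $\theta$ is fixed and omitted. By Lemma \ref{stab}, the coefficients \eqref{frozen} are bounded, $a(t,\zeta)\ge c\,\Id$, and
\begin{equation}\label{coef}
|F(t,\zeta)-F(s,\zeta')|\le C(|t-s|^\gamma+\|\zeta-\zeta'\|_\8),\qquad |b(t,x_t)-x'(t)|\le C\vv .
\end{equation}
The bridges have disjoint supports, and $\tE\max_j\|\beta_j\|_T\le C\sqrt{\dd\log n}$. Hence, for $t\in\I_k$,
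\begin{equation}\label{bar}
|\bar F(t,y)-F(t,Y^k_t)|\le C\vv\sqrt{\dd\log n},\qquad |\bar F(t,y)-\bar F(t,y')|\le C\max_{j\le k}|y_j-y'_j| .
\end{equation}

Let $\tilde X$ solve
\[
\d\tilde X(t)=b(t,\tilde X_t)\d t+\vv\si(t,\tilde X_t)\d B(t),\qquad \tilde X_0=\xi,
\]
and put $\tilde{\mathbf X}=(\tilde X(t_k))_{k\le n}$. By pathwise uniqueness and \eqref{st1},
\begin{equation}\label{loc}
\P(\tilde X\ne X)\le\P(\|X-x\|_T\ge1)\le C\vv^2 .
\end{equation}
For a path $f$, let $f^{[s]}=x+(f-x)(\cdot\wedge s)$. This path follows $f$ until time $s$ and has the increments of $x$ afterwards. The drift of $\tilde X-x$ is bounded by $C(\vv+\|\tilde X_t-x_t\|_\8)$. Gronwall's and Doob's inequalities therefore give, for $s\le t$,
\begin{equation}\label{incr}
\E\|\tilde X-x\|_T^2\le C\vv^2,\qquad \E\sup_{u\le t}|\tilde X(u)-\tilde X^{[s]}(u)|^2\le C\vv^2(t-s).
\end{equation}

We shall use the Gaussian Poincar\'e inequality in the following form (see \cite{Bo}). If $U$ is a continuous centred Gaussian process on a compact interval, and $\Phi$ is real-valued and $1$-Lipschitz for the uniform norm, then
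\begin{equation}\label{poinc}
\operatorname{Var}\Phi(U)\le\sup_t\E|U(t)|^2 .
\end{equation}

\begin{lem}\label{hidden}
There is $\vv_0>0$ such that, for $\vv\le\vv_0$ and $F\in\{b,\si,a\}$,
\[
\sup_{t<t_n}\E|F(t,\tilde X_t)-\bar F(t,\tilde{\mathbf X})|^2\le C\vv^2\dd .
\]
\end{lem}

\begin{proof}
Since $\dd\log n$ is bounded, \eqref{bar} allows us to choose $\vv_0$ so that $\bar\si\bar\si^*\ge c\,\Id$. We first prove the estimate for a process whose conditional law given its grid values is exactly Gaussian.

\smallskip\noindent{\bf Step 1: an auxiliary process.}
Define $Z$ on $[-r_0,t_n]$, one cell after another, by
\[
\d Z(t)=\bar b(t,\bZ)\d t+\vv\bar\si(t,\bZ)\d B(t),\qquad Z_0=\xi,\qquad \bZ=(Z(t_k))_{k\le n}.
\]
In Steps 1--3, $Y^k$ and $s_k$ are computed from $y=\bZ$. By \eqref{coef} and \eqref{bar},
\[
|\bar b(t,\bZ)-x'(t)|\le C\big(\vv+\max_{j\le k}|Z(t_j)-x(t_j)|\big),\qquad t\in\I_k.
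\]
So $Z$ satisfies \eqref{incr} up to time $t_n$, and $\varkappa:=\sup_t|\bar b(t,\bZ)-x'(t)|$ satisfies $\|\varkappa\|_2\le C\vv$.

For $t\in[t_k,t_{k+1}]$, put $N_k(t)=\int_{t_k}^t\bar\si\,\d B$. Use BDG with exponent $1/\gamma\ge4$, and bound the maximum over $k$ by the sum. This gives
\begin{equation}\label{maxN}
\big\|\max_k\sup_t|N_k(t)|\big\|_4\le Cn^\gamma\sqrt\dd\le C\dd^{1/2-\gamma}.
\end{equation}
Let $\eta=\max_k\sup_{t\in\I_k}|\bar\si(t,\bZ)-s_k|$. By \eqref{coef} and \eqref{bar},
\[
\eta\le C\Big(\sqrt{\dd\log n}+\dd^\gamma+\max_k|(Z-x)(t_{k+1})-(Z-x)(t_k)|\Big).
\]
Since $\gamma\le1/4$, \eqref{maxN} yields $\|\eta\|_4\le C\dd^\gamma$.

\smallskip\noindent{\bf Step 2: the conditional law of $Z$.}
For $t\in[t_k,t_{k+1}]$, set $\lambda_k(t)=(t-t_k)/\dd$ and
\[
G_k(t)=\int_{t_k}^t\bar\si\bar\si^*\d u\,\Big(\int_{\I_k}\bar\si\bar\si^*\d u\Big)^{-1},\qquad U_k(t)=N_k(t)-G_k(t)N_k(t_{k+1}).
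\]
The process $U_k$ vanishes at both ends of its cell, and we extend it by zero. Comparing $\bar\si$ with the constant $s_k$ gives $|G_k(t)-\lambda_k(t)\Id|\le C\eta$.

Given $\F_{t_k}$, the process $U_k$ and the vector $N_k(t_{k+1})$ are jointly Gaussian and uncorrelated. They are thus conditionally independent, and their conditional laws depend only on $Z(t_0),\dots,Z(t_k)$. Also $Z(t_{k+1})=Z(t_k)+m_k+\vv N_k(t_{k+1})$. The joint law of $\bZ$ and $(U_k)_k$ therefore factorises as
\[
\prod_k q_k(y_0,\dots,y_k;\d y_{k+1})\ \prod_k q'_k(y_0,\dots,y_k;\d U_k).
\]
So, given all of $\bZ$, the $U_k$ are independent centred Gaussian processes. They have the law of the processes $\tilde U_k$ obtained by freezing $\bZ$ and replacing $B$ by an independent Brownian motion $\tilde B$.

On the $j$th cell,
\[
Z-x-\Pi(Z-x)=\vv U_j+\vv(G_j-\lambda_j\Id)N_j(t_{j+1})+\text{a term bounded by }2\varkappa\dd .
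\]
Put $K^k=Y^k+\vv\sum_{j<k}U_j$. By Step 1 and H\"older's inequality,
\[
\big\|\|Z^{[t_k]}-K^k\|_T\big\|_2\le C\vv\dd+C\vv\,\dd^\gamma\dd^{1/2-\gamma}\le C\vv\sqrt\dd .
\]
Together with \eqref{incr} for $Z$, this gives
\begin{equation}\label{h1}
\E\|Z_t-K^k_t\|_\8^2\le C\vv^2\dd,\qquad t\in\I_k .
\end{equation}
The $U_j$ have disjoint supports, and $\E(|U_j(u)|^2\mid\bZ)\le C\dd$. Applying \eqref{poinc} conditionally to each entry of $F$, we get
\begin{equation}\label{h2}
\E\big|F(t,K^k_t)-\E(F(t,K^k_t)\mid\bZ)\big|^2\le C\vv^2\dd .
\end{equation}

\smallskip\noindent{\bf Step 3: the conditional mean.}
Realise $\beta_j$ as the bridge of $\tilde B$ on $\I_j$. With $\bZ$ frozen, let $\tilde N_j(t)=\int_{t_j}^t\bar\si\,\d\tilde B$ and $\tilde N'_j(t)=\int_{t_j}^t(\bar\si-s_j)\d\tilde B$. Then
\[
\tilde U_j-s_j\beta_j=\tilde N'_j-\lambda_j\tilde N'_j(t_{j+1})-(G_j-\lambda_j\Id)\tilde N_j(t_{j+1}).
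\]
The argument for \eqref{maxN} gives $\tE\max_j\|\tilde U_j-s_j\beta_j\|_T\le C\eta\dd^{1/2-\gamma}$. Hence
\[
|\E(F(t,K^k_t)\mid\bZ)-\bar F(t,\bZ)|\le C\vv\eta\dd^{1/2-\gamma},
\]
and the right side has $L^2$ norm at most $C\vv\sqrt\dd$. With \eqref{h1} and \eqref{h2}, we obtain
\begin{equation}\label{h3}
\sup_{t<t_n}\E|F(t,Z_t)-\bar F(t,\bZ)|^2\le C\vv^2\dd .
\end{equation}

\smallskip\noindent{\bf Step 4: return to $\tilde X$.}
By \eqref{h3} for $F=b$ and $F=\si$, the process $Z$ solves the equation of $\tilde X$ up to errors in the coefficients of $L^2$ norm at most $C\vv\sqrt\dd$. Gronwall's inequality gives
\[
\E\sup_{t\le t_n}|\tilde X(t)-Z(t)|^2\le C\vv^2\dd .
\]
The lemma now follows from \eqref{h3} and the Lipschitz bounds in \eqref{coef} and \eqref{bar}.
\end{proof}

\begin{lem}\label{onestep}
Let $\vv\le\vv_0$, and let $\tilde P_k$ be the conditional law of $\tilde X(t_{k+1})$ given $\mathscr G_k=\si(\tilde X(t_0),\dots,\tilde X(t_k))$. Then
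\[
\E\,\hh^2\big(\tilde P_k,Q_k(\tilde{\mathbf X})\big)\le C(\dd^2+\vv^2\dd).
\]
\end{lem}

\begin{proof}
Recall that $\hh^2$ is jointly convex and lower semicontinuous for weak convergence. It is also bounded by the relative entropy. So, for $c\,\Id\le A,A'\le C\,\Id$ and $\tau>0$,
\begin{equation}\label{gauss}
\hh^2\big(\mathcal N(v,\tau A),\mathcal N(v',\tau A')\big)\le C\big(|v-v'|^2/\tau+|A-A'|^2\big).
\end{equation}

For $j\ge0$, let $\tau_j=2^{-j}\dd$ and $u_j=t_{k+1}-\tau_j$. The functions $f_j(t)=b(t,\tilde X_t^{[u_j]})$ and $g_j(t)=\si(t,\tilde X^{[u_j]}_t)$ are $\F_{u_j}$-measurable. Put
\[
O_j=\tilde X(u_j)+\int_{u_j}^{t_{k+1}}f_j\,\d t+\vv\int_{u_j}^{t_{k+1}}g_j\,\d B,
\]
and let $\nu_j$ be the law of $O_j$ given $\mathscr G_k$.

Given $\F_{u_{j+1}}$, both $O_j$ and $O_{j+1}$ are Gaussian. Their covariances are $\vv^2\int_{u_{j+1}}^{t_{k+1}}g_ig_i^*\d t$ for $i=j,j+1$. Their means differ by
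\[
\int_{u_j}^{u_{j+1}}(b(t,\tilde X_t)-f_j)\d t+\vv\int_{u_j}^{u_{j+1}}(\si(t,\tilde X_t)-g_j)\d B+\int_{u_{j+1}}^{t_{k+1}}(f_{j+1}-f_j)\d t .
\]
By \eqref{incr}, each of the three integrands has second moment at most $C\vv^2\tau_j$, and so does $g_{j+1}-g_j$. The difference of the means thus has second moment at most $C(\vv^2\tau_j^3+\vv^4\tau_j^2)$. Convexity and \eqref{gauss}, with $\tau=\vv^2\tau_{j+1}$, give
\[
\E\,\hh^2(\nu_j,\nu_{j+1})\le C(\tau_j^2+\vv^2\tau_j).
\]
The square roots of these bounds decay geometrically. By Minkowski's inequality, $\E\,\hh^2(\nu_0,\nu_j)\le C(\dd^2+\vv^2\dd)$ for all $j$.

Since $\sum_j\E|O_j-\tilde X(t_{k+1})|^2<\8$, we have $O_j\to\tilde X(t_{k+1})$ almost surely. Hence $\nu_j\to\tilde P_k$ weakly, almost surely. Lower semicontinuity and Fatou's lemma yield
\[
\E\,\hh^2(\nu_0,\tilde P_k)\le C(\dd^2+\vv^2\dd).
\]
Finally, $O_0$ is Gaussian given $\F_{t_k}$, and $Q_k(\tilde{\mathbf X})$ is $\mathscr G_k$-measurable. Convexity and \eqref{gauss} give
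\[
\E\,\hh^2\big(\nu_0,Q_k(\tilde{\mathbf X})\big)\le C\int_{\I_k}\Big\{\vv^{-2}\E|f_0(t)-\bar b(t,\tilde{\mathbf X})|^2+\dd^{-1}\E|g_0g_0^*(t)-\bar a(t,\tilde{\mathbf X})|^2\Big\}\d t .
\]
Both expectations on the right are at most $C\vv^2\dd$, by \eqref{incr} and Lemma \ref{hidden}. The triangle inequality completes the proof.
\end{proof}

The next inequality goes back to \cite{KLS}. We include a short proof.

\begin{lem}\label{chain}
Let $P,Q$ be laws of $(y_1,\dots,y_n)$. Let $\hh_k$ be the Hellinger distance between their conditional laws of $y_{k+1}$ given $y_1,\dots,y_k$. Then
\[
\|P-Q\|_{TV}^2\le8\sum_{k<n}\E_P\hh_k^2 .
\]
\end{lem}

\begin{proof}
Let $\rho_k$ be the density, at $y_{k+1}$, of the absolutely continuous part of the $k$th kernel of $Q$ with respect to that of $P$. Put $L_k=\prod_{j<k}\sqrt{\rho_j}$. Under $P$, the sequence $L_k^2$ is a supermartingale, and
\[
\E_P(L_{k+1}\mid y_1,\dots,y_k)=L_k(1-\hh_k^2/2).
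\]
With $\tau=n\wedge\inf\{k:L_k>2\}$, it follows that
\[
\E_P(1-L_\tau)^2\le2-2\E_PL_\tau=\E_P\sum_{k<\tau}L_k\hh_k^2\le2\sum_{k<n}\E_P\hh_k^2 .
\]
Since $Q(A)\ge\E_P(L_n^21_A)$, we have $\|P-Q\|_{TV}\le\E_P(1-L_n^2)^+$. Moreover $(1-L_n^2)^+\le2|1-L_\tau|$, both when $\tau=n$ and when $\tau<n$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The claim is trivial for $\vv>\vv_0$. For $\vv\le\vv_0$, \eqref{loc} and Lemmas \ref{onestep} and \ref{chain} give
\[
\|\bP_\theta-\bQ_\theta\|_{TV}\le C\vv^2+C\sqrt{n(\dd^2+\vv^2\dd)}\le C(\vv+\sqrt\dd).\qedhere
\]
\end{proof}

\section{The asymptotic distribution and efficiency of LSE}\label{s4}

We begin with the information matrices. If $b$ or $\si$ depends on the law, let $\dot x^h$, for $h\in\R^p$, be the solution of the linear equation
\[
\frac{\d}{\d t}\dot x^h(t)=D_tb(\dot x^h_t,\dot x^h_t,h)\quad\text{a.e.},\qquad\dot x^h_0=0 .
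\]
Its coefficients are bounded and measurable, so the solution is unique and linear in $h$. Otherwise put $\dot x^h=0$. Write $\si_t=\si(z_t)$ and $a_t=a(z_t)$. For $F\in\{b,\si,a\}$, define
\[
\dot F_th=D_tF(0,\dot x^h_t,h).
\]
For $F=a$ the derivative exists by the product rule. Set
\begin{gather*}
I_b=\int_0^T\dot b_t^*a_t^{-1}\dot b_t\,\d t,\qquad h^*I_\si h'=\frac1{2T}\int_0^T\tr\big[a_t^{-1}(\dot a_th)a_t^{-1}(\dot a_th')\big]\d t,\\
J=\vv^{-2}I_b+nI_\si,\qquad\theta_h=\theta_0+J^{-1/2}h .
\end{gather*}
All limits below are taken along a sequence with $\vv\to0$ and $n\to\8$.

\begin{thm}\label{th2}
Assume {\rm({\bf A1})--({\bf A3})}, {\rm({\bf B1})} and {\rm({\bf B2})}. Then $c\Lambda^2\le J\le C\Lambda^2$. There are random vectors $\Delta_{n,\vv}$, converging in law to $\mathcal N(0,\Id)$ under $\bP_{\theta_0}$, such that the following hold.
\begin{enumerate}
\item[\rm(1)] $J^{1/2}(\hat\theta_{n,\vv}-\theta_0)-\Delta_{n,\vv}\to0$ in $\bP_{\theta_0}$-probability. In particular, the LSE is consistent and asymptotically normal.
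\item[\rm(2)] For every bounded sequence $h$,
\[
\log\frac{\d\bP_{\theta_h}}{\d\bP_{\theta_0}}-h^*\Delta_{n,\vv}+\frac{|h|^2}2\to0\quad\text{in $\bP_{\theta_0}$-probability}.
\]
\item[\rm(3)] Let $\ell\ge0$ be bounded and continuous, with convex symmetric sublevel sets. Any estimators $\theta^\dagger$ satisfy
\[
\lim_{r\to\8}\liminf\sup_{|h|\le r}\E_{\theta_h}\ell\big(J^{1/2}(\theta^\dagger-\theta_h)\big)\ge\int\ell\,\d\mathcal N(0,\Id).
\]
For $\theta^\dagger=\hat\theta_{n,\vv}$, the supremum converges to the right side for every $r$.
\item[\rm(4)] If $\pi_b=\Id$, and either $\pi_\si=0$ or $n\vv^2\to0$, then
\begin{equation}\label{lim}
\vv^{-1}(\hat\theta_{n,\vv}-\theta_0)\to I_b^{-1}\int_0^T\dot b_t^*a_t^{-1}\si_t\,\d B(t)\quad\text{in probability}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}\label{thin}
Suppose that $\pi_b=\Id$, and replace ({\bf B2}) by the drift condition $\Xi_b(\theta)\ge c|\theta-\theta_0|^2$. Keep only every $\lceil\vv/\dd\rceil$th observation. The new step lies in $[\vv,\vv+\dd]$, so the new sample size $n'$ satisfies $n'\vv^2\to0$. By Remark \ref{remB2}, the resulting estimator satisfies \eqref{lim} for every sequence $(\vv,n)$. If ({\bf B2}) fails for the full sample, we do not claim that this estimator is efficient. Remark \ref{bayes} still applies in that case.
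\end{rem}

The following example lies within the setting of \cite{RW}.

\begin{exa}\label{ex}
Let $d=m=p=1$, $\xi=0$ and $\langle\mu\rangle=\int\zeta(0)\mu(\d\zeta)$. Take $b=\theta-\langle\mu\rangle$. Then
\[
x^\theta(t)=\theta(1-e^{-t}),\qquad\dot b_t=e^{-t},\qquad\Xi_b(\theta)=\tfrac12(1-e^{-2T})(\theta-\theta_0)^2 .
\]

First let $\si=1$. The information in \eqref{RWlim} is $I(\theta_0)=T$, whereas $I_b=(1-e^{-2T})/2<T$. By part (3), no estimator based on the data attains the variance in \eqref{RWlim} locally uniformly. The gap comes from the use of the true law in the contrast of \cite{RW}.

Next let $\si=g(\zeta)(2+\tanh\langle\mu\rangle)$, where $g:\C\to[1,2]$ is any Lipschitz functional. Then ({\bf B1}) holds. Since $\Theta$ is bounded, the mean value theorem gives $\Xi_\si(\theta)\ge c(\theta-\theta_0)^2$. So ({\bf B2}) holds for every sequence $(\vv,n)$, and
\[
I_\si=\frac2T\int_0^T\Big(\frac{(1-e^{-t})(1-\tanh^2x^0(t))}{2+\tanh x^0(t)}\Big)^2\d t>0 .
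\]
The parameter appears explicitly only in the drift. Nevertheless the LSE converges at the optimal rate $(\vv^{-2}+n)^{-1/2}$, which is $o(\vv)$ when $n\vv^2\to\8$.
\end{exa}

We prepare the proof of Theorem \ref{th2} with three lemmas, all under its assumptions.

\begin{lem}\label{deriv}
Let $s\downarrow0$, $\nu_s\to\nu$ in $\R^p$, and $\vv\to0$, where $\vv=0$ is allowed. Let $t$ be a time at which {\rm({\bf B1})} holds. Let $\zeta$ be a sequence of random segments with $\|\zeta\|_\8\le R$ which converges to $x^0_t$ in probability. Then, for $F\in\{b,\si,a\}$,
\[
s^{-1}\big\{F(\zeta,\mu_t^{\vv,\theta_0+s\nu_s},\theta_0+s\nu_s)-F(\zeta,\mu_t^{\vv,\theta_0},\theta_0)\big\}\to\dot F_t\nu\quad\text{in probability}.
\]
The left side is bounded by $C|\nu_s|$.
\end{lem}

\begin{proof}
The bound follows from ({\bf A1}) and \eqref{st1}, which also allow us to take $\nu_s=\nu$. If the coefficients do not depend on the law, the claim is ({\bf B1}).

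Otherwise, put $X'=X^{\vv,\theta_0}+s\dot x^\nu$. For $u\in[0,T]$, let $z=(X_u^{\vv,\theta_0},\mu_u^{\vv,\theta_0},\theta_0)$ and $\kappa=(\dot x^\nu_u,\dot x^\nu_u,\nu)$. Then $(X'_u,\L_{X'_u},\theta_0+s\nu)=z+s\kappa$. So $X'$ solves \eqref{sde} with parameter $\theta_0+s\nu$ and the additional terms
\[
e_1(u)=b(z)+sD_ub(\kappa)-b(z+s\kappa),\qquad e_2(u)=\vv\{\si(z)-\si(z+s\kappa)\}.
\]
We have $|e_2|\le C\vv s$. By ({\bf B1}) and \eqref{st1}, $e_1(u)/s\to0$ in probability for almost every $u$. It is also bounded in $L^4$, uniformly in $u$. Thus \eqref{st0} gives
\[
\W\big(\mu_t^{\vv,\theta_0+s\nu},\ \mu_t^{\vv,\theta_0}(\cdot-s\dot x_t^\nu)\big)=o(s).
\]
Now apply ({\bf B1}) in the direction $(0,\dot x^\nu_t,\nu)$.
\end{proof}

Taking $\vv=0$ and using dominated convergence, we find
\begin{equation}\label{f0}
f_0^{\theta_0+s\nu_s}/s\to\dot b\nu,\qquad g_0^{\theta_0+s\nu_s}/s\to\dot a\nu\qquad\text{in }L^2(0,T).
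\end{equation}
The function $f_0^\theta$ depends only on $\pi_b\theta$, and $g_0^\theta$ only on $\pi_\si\theta$. Hence $\dot b=\dot b\pi_b$ and $\dot a=\dot a\pi_\si$, which gives $J\le C\Lambda^2$. Letting $\theta\to\theta_0$ in ({\bf B2}) gives $J\ge c\Lambda^2$. Therefore
\begin{equation}\label{Jt}
c\,\Id\le\tilde J:=\Lambda^{-1}J\Lambda^{-1}\le C\,\Id .
\end{equation}

In the next two lemmas we write $\theta=\theta_0+\Lambda^{-1}h$, where $h\in\mathbb H:=\Lambda(\overline\Theta-\theta_0)$. Since $|\Lambda^{-1}|\to0$, the set $\mathbb H$ eventually contains any given ball. Put $V_k=V_k(\theta_0)$ and
\begin{align*}
u_k(h)&=\frac{m_k(\theta)-m_k(\theta_0)}{\vv\sqrt\dd},& v_k(h)&=V_k(\theta)-V_k,\\
\dot u_k(h)&=\frac1{\vv\sqrt\dd}\int_{\I_k}\dot b_t\Lambda^{-1}h\,\d t,&\dot v_k(h)&=\frac1\dd\int_{\I_k}\dot a_t\Lambda^{-1}h\,\d t .
\end{align*}
Let $w=(u_k,v_k)_{k<n}$ and $\dot w=(\dot u_k,\dot v_k)_{k<n}$, with the Euclidean norm. Note that $|\dot u_k(h)|+|\dot v_k(h)|\le C\sqrt\dd|h|$. Let
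\[
\mathcal E=\{y:\max_k|y_k-x^0(t_k)|\le\sqrt\vv\}.
\]
By \eqref{st1} and Theorem \ref{th1}, $\bQ_{\theta_0}(\mathcal E)\to1$. Uniformly on $\mathcal E$, we have
\begin{equation}\label{onE}
\max_k\tE\|H^{\theta_0,k}-x^0\|_T\to0,\qquad\max_k\sup_{t\in\I_k}|V_k-a_t|\to0 .
\end{equation}

\begin{lem}\label{reg}
\begin{enumerate}
\item[\rm(i)] For all data, all $k$ and all $h,h'\in\mathbb H$,
\[
|u_k(h)-u_k(h')|+|v_k(h)-v_k(h')|\le C\sqrt\dd\,|h-h'| .
\]
\item[\rm(ii)] For fixed $h$, $|w(h)-\dot w(h)|\to0$ uniformly on $\mathcal E$.
\item[\rm(iii)] Eventually, $|w(h)|\ge c|h|$ for all $y\in\mathcal E$ and all $h\in\mathbb H$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta,\theta'$ correspond to $h,h'$, and put $\vartheta=\theta-\theta'$. Then
\[
|\pi_b\vartheta|\le\vv|h-h'|,\qquad|\pi_\si\vartheta|\le C\sqrt\dd|h-h'|,\qquad|\vartheta|\le|\Lambda^{-1}||h-h'| .
\]
By ({\bf A1}), \eqref{st1} and the convention on $\pi_\si$,
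\begin{equation}\label{thlip}
|b^\theta-b^{\theta'}|\le C(|\pi_b\vartheta|+\vv|\vartheta|),\qquad|\si^\theta-\si^{\theta'}|+|a^\theta-a^{\theta'}|\le C|\pi_\si\vartheta| .
\end{equation}
The path $x^\theta-x^{\theta'}$ has derivative at most $C|\pi_b\vartheta|$. By \eqref{recon}, $|Y^{\theta,k}-Y^{\theta',k}|\le C\dd|\pi_b\vartheta|$ on $[-r_0,t_{k+1}]$. Hence $|s_j^\theta-s_j^{\theta'}|\le C\sqrt\dd|h-h'|$, and
\begin{equation}\label{Hlip}
\tE\|H_t^{\theta,k}-H_t^{\theta',k}\|_\8\le C\vv\dd\sqrt{\log n}\,|h-h'|,\qquad t\in\I_k .
\end{equation}
Assertion (i) follows from \eqref{thlip} and \eqref{Hlip}.

From now on $\vartheta=\theta-\theta_0$. Let $\A$ replace a function by its average on each $\I_k$, and by zero on $[t_n,T]$. It is a contraction of $L^2(0,T)$ and converges strongly to the identity. Put
\[
\mathsf N(f,g)^2=\vv^{-2}\|f\|_{L^2}^2+\dd^{-1}\|g\|^2_{L^2}.
\]
With this norm, $w(h)$ is identified isometrically with $(\A(\bar b^\theta-\bar b^{\theta_0}),\A(\bar a^\theta-\bar a^{\theta_0}))$, and $\dot w(h)$ with $(\A\dot b\vartheta,\A\dot a\vartheta)$. For $t\in\I_k$, define
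\[
f^\theta(t)=\tE(b^\theta-b^{\theta_0})(t,H_t^{\theta_0,k}),\qquad g^\theta(t)=\tE(a^\theta-a^{\theta_0})(t,H_t^{\theta_0,k}),
\]
and set both to zero on $[t_n,T]$. By \eqref{Hlip}, the $\mathsf N$-distance between $w(h)$ and $(\A f^\theta,\A g^\theta)$ is at most $C\sqrt{\dd\log n}\,|h|$. We claim that, uniformly in $y\in\mathcal E$ and $h\in\mathbb H$,
\begin{equation}\label{claim}
\mathsf N(\A f^\theta-f_0^\theta,\ \A g^\theta-g_0^\theta)=o(1)|h| .
\end{equation}

It suffices to take arbitrary sequences $y\in\mathcal E$ and $\theta\in\overline\Theta$, and to prove \eqref{claim} along a subsequence. We may assume that $\theta\to\theta_\8$. Consider the first component.

\smallskip\noindent{\bf Case 1: $\pi_b(\theta_\8-\theta_0)\ne0$.} By \eqref{onE} and \eqref{st1}, both $\A f^\theta$ and $f_0^\theta$ converge in $L^2$ to $f_0^{\theta_\8}$. Their difference is $o(1)=o(|\pi_b\vartheta|)$.

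\smallskip\noindent{\bf Case 2: $\pi_b\vartheta\to0$.} Eventually $\theta''=\theta_0+\pi_b\vartheta$ lies in $\Theta$. We have $f_0^\theta=f_0^{\theta''}$, and $|f^\theta-f^{\theta''}|\le C\vv|\vartheta|$ by \eqref{thlip}. If $\pi_b\vartheta=0$, then $f^{\theta''}=f_0^{\theta''}=0$. Otherwise write $\pi_b\vartheta=s\nu_s$ with $|\nu_s|=1$, and pass to a subsequence with $\nu_s\to\nu$. By Lemma \ref{deriv}, \eqref{onE} and \eqref{f0}, both $\A f^{\theta''}/s$ and $f_0^{\theta''}/s$ converge in $L^2$ to $\dot b\nu$.

\smallskip
In both cases,
\[
\|\A f^\theta-f_0^\theta\|_{L^2}\le o(|\pi_b\vartheta|)+C\vv|\vartheta|=o(\vv|h|).
\]
The same two cases with $\pi_\si$ in place of $\pi_b$ give $\|\A g^\theta-g_0^\theta\|_{L^2}=o(|\pi_\si\vartheta|)=o(\sqrt\dd|h|)$. There is no extra term here, because $g^\theta$ depends only on $\pi_\si\theta$. This proves \eqref{claim}.

By ({\bf B2}), $\mathsf N(f_0^\theta,g_0^\theta)\ge c|h|$, and (iii) follows. For fixed $h$, \eqref{f0} shows that $\mathsf N(f_0^\theta-\A\dot b\vartheta,\ g_0^\theta-\A\dot a\vartheta)\to0$. This gives (ii).
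\end{proof}

Put $e_k=P_k(\theta_0)/(\vv\sqrt\dd)$. Under $\bQ_{\theta_0}$, the vector $V_k^{-1/2}e_k$ is standard Gaussian and independent of $y_0,\dots,y_k$. Define a random vector $S\in\R^p$ by
\begin{equation}\label{score}
h^*S=\sum_k\dot u_k(h)^*a_{t_k}^{-1}e_k+\frac12\sum_k\tr\big[a_{t_k}^{-1}\dot v_k(h)a_{t_k}^{-1}(e_ke_k^*-V_k)\big].
\end{equation}

\begin{lem}\label{quad}
Under $\bQ_{\theta_0}$, the sequence $\hat h=\Lambda(\hat\theta_{n,\vv}-\theta_0)$ is tight. For every $r>0$,
\begin{equation}\label{exp}
\sup_{|h|\le r}\big|\Psi(\theta_0+\Lambda^{-1}h)-\Psi(\theta_0)-h^*\tilde Jh+2h^*S\big|\to0\quad\text{in probability}.
\end{equation}
Along any subsequence on which $\tilde J\to\tilde J_\8$, the vector $S$ converges in law to $\mathcal N(0,\tilde J_\8)$.
\end{lem}

\begin{proof}
Let $W_k=(V_k+v_k(h))^{-1}$. Expanding the square gives $\Psi(\theta)-\Psi(\theta_0)=K(h)-2M(h)$, where
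\begin{align*}
K(h)&=\sum_k\big\{u_k^*W_ku_k+\tr(W_kV_k)-d-\log\det(W_kV_k)\big\},\\
M(h)&=\sum_k\Big\{u_k^*W_ke_k+\frac12\tr\big[(V_k^{-1}-W_k)(e_ke_k^*-V_k)\big]\Big\}.
\end{align*}
The eigenvalues of $V_k$ and $W_k$ lie in a fixed compact subset of $(0,\8)$. Hence $K(h)\ge c|w(h)|^2$. By definition of the LSE, $K(\hat h)\le2M(\hat h)$.

\smallskip\noindent{\bf Step 1: a rough bound.}
By the Cauchy--Schwarz inequality,
\[
|M(h)|\le C|w(h)|\Big(\sum_k(1+|e_k|^4)\Big)^{1/2}.
\]
By the law of large numbers, the sum is at most $Cn$ with probability tending to one. Then $|w(\hat h)|\le C\sqrt n$. By Lemma \ref{reg}(iii), there is $C_1$ such that, with probability tending to one,
\[
\hat h\in\mathbb H_1:=\{h\in\mathbb H:|h|\le C_1\sqrt n\}.
\]

\smallskip\noindent{\bf Step 2: tightness.}
On $\mathbb H_1$ the vectors $u_k$ are bounded, by Lemma \ref{reg}(i). So $W_ku_k$ and $W_k$ are Lipschitz in $h$ there, with constant $C\sqrt\dd$. Since $M(h)$ is a sum of martingale differences, Burkholder's inequality gives
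\[
\|M(h)-M(h')\|_q\le C_q|h-h'|,\qquad h,h'\in\mathbb H_1,\quad q\ge2 .
\]
Also $M(0)=0$. For $q>p$, Kolmogorov's chaining bound \cite[Theorem 2.2.4]{VW} turns this into
\[
\E\sup\{|M(h)|:h\in\mathbb H_1,\ |h|\le r\}\le Cr,\qquad r>0 .
\]
On $\mathcal E$ we have $M(\hat h)\ge c|\hat h|^2$. Splitting into the shells $2^j\le|h|<2^{j+1}$ and using Markov's inequality, we get
\[
\limsup\bQ_{\theta_0}(|\hat h|\ge2^i)\le C\sum_{j\ge i}2^{-j}.
\]
Thus $\hat h$ is tight.

\smallskip\noindent{\bf Step 3: the expansion.}
Fix $h$. Since $\max_k(|u_k|+|v_k|)\le C\sqrt\dd|h|$, Taylor's formula gives
\[
K(h)=\sum_k\Big\{u_k^*V_k^{-1}u_k+\frac12\tr[(V_k^{-1}v_k)^2]\Big\}+o(1).
\]
On $\mathcal E$, Lemma \ref{reg}(ii) and \eqref{onE} allow us to replace $(u_k,v_k,V_k)$ by $(\dot u_k,\dot v_k,a_{t_k})$. The vectors $\vv^{-1}\pi_b\Lambda^{-1}h$ and $\sqrt n\,\pi_\si\Lambda^{-1}h$ are bounded. Moreover $\A\dot b\to\dot b$ and $\A\dot a\to\dot a$ in $L^2$, and $n\dd\to T$. Hence $K(h)-h^*\tilde Jh\to0$ uniformly on $\mathcal E$.

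Next, $V_k^{-1}-W_k=V_k^{-1}v_kW_k$. The same replacements show that the predictable variation of $M(h)-h^*S$ tends to zero on $\mathcal E$. It is bounded everywhere, so $M(h)-h^*S\to0$ in $L^2$.

This proves \eqref{exp} for each fixed $h$. On $\{|h|\le r\}$, the function $K$ is Lipschitz uniformly in the data, by Lemma \ref{reg}(i). The increments of $M(h)-h^*S$ are $O(|h-h'|)$ in every $L^q$. Kolmogorov's tightness criterion therefore makes the convergence uniform.

Finally, \eqref{score} is a sum of martingale differences whose fourth moments add up to $O(1/n)$. The two sums in \eqref{score} are conditionally uncorrelated. The computation made for $K$ shows that the predictable variation is $h^*\tilde Jh+o(1)$ on $\mathcal E$. The martingale central limit theorem gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The bounds on $J$ are \eqref{Jt}. By Theorem \ref{th1}, convergence in law or in probability of functions of the data transfers from $\bQ_{\theta_0}$ to $\bP_{\theta_0}$.

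Let $\Gamma=J^{1/2}\Lambda^{-1}$. Then $\Gamma^*\Gamma=\tilde J$, so $\Gamma$ and $\Gamma^{-1}$ are bounded. Put $\Delta_{n,\vv}=(\Gamma^*)^{-1}S$. Applying Lemma \ref{quad} along subsequences on which $\Gamma$ converges, we see that $\Delta_{n,\vv}\to\mathcal N(0,\Id)$ in law.

(1) Both $\hat h$ and $\tilde J^{-1}S$ are tight. Compare the values of the contrast at these two points by \eqref{exp}. This gives
\[
(\hat h-\tilde J^{-1}S)^*\tilde J(\hat h-\tilde J^{-1}S)\le o_P(1).
\]
Hence $J^{1/2}(\hat\theta_{n,\vv}-\theta_0)=\Gamma\hat h=\Delta_{n,\vv}+o_P(1)$.

(2) We have $\theta_h=\theta_0+\Lambda^{-1}\Gamma^{-1}h$. So \eqref{exp} gives the stated expansion for $\log(\d\bQ_{\theta_h}/\d\bQ_{\theta_0})$. Let $p_\theta,q_\theta$ be densities of $\bP_\theta,\bQ_\theta$, for $\theta\in\{\theta_0,\theta_h\}$, with respect to a common measure. By Theorem \ref{th1}, for both values of $\theta$,
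\[
\E_{\bQ_{\theta_0}}\frac{|p_\theta-q_\theta|}{q_{\theta_0}}\le2\|\bP_\theta-\bQ_\theta\|_{TV}\to0 .
\]
Since $\log(q_{\theta_h}/q_{\theta_0})$ is tight, it differs from $\log(p_{\theta_h}/p_{\theta_0})$ by $o_P(1)$.

(3) The inequality is the H\'ajek--Le Cam local asymptotic minimax theorem, whose hypothesis is (2); see \cite[Theorem II.12.1]{IH}. By (1), (2) and Le Cam's third lemma \cite[Chapter 6]{V}, $J^{1/2}(\hat\theta_{n,\vv}-\theta_h)\to\mathcal N(0,\Id)$ in law under $\bP_{\theta_h}$, for every convergent sequence $h$. Compactness of $\{|h|\le r\}$ gives the second assertion.

(4) Here $\vv\Lambda\to\Id$ and $\tilde J\to I_b$. So $\vv^{-1}(\hat\theta_{n,\vv}-\theta_0)=I_b^{-1}S+o_P(1)$. The second sum in \eqref{score} is zero if $\pi_\si=0$. Otherwise it has variance $O(n\vv^2)$ under $\bQ_{\theta_0}$. In the first sum, \eqref{loc} allows us to replace the data by $\tilde{\mathbf X}$. With $h'=(\vv\Lambda)^{-1}h\to h$, that sum becomes
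\[
\sum_k\int_{\I_k}(\A\dot b\,h')^*a_{t_k}^{-1}\Big\{\si^{\theta_0}(t,\tilde X_t)\,\d B(t)+\vv^{-1}\big(b^{\theta_0}(t,\tilde X_t)-\bar b^{\theta_0}(t,\tilde{\mathbf X})\big)\d t\Big\}.
\]
The $\d t$ term is $O(\sqrt\dd)$ in $L^2$, by Lemma \ref{hidden}. By It\^o's isometry and \eqref{incr}, the stochastic integral converges in $L^2$ to $h^*\int_0^T\dot b_t^*a_t^{-1}\si_t\,\d B(t)$.
\end{proof}

\begin{rem}\label{oracle}
Suppose that the true law is supplied, as in \cite{RW}, and that $\si$ has no third argument. Use $\mu^{\vv,\theta_0}$ in \eqref{frozen} for every $\theta$. Nothing changes at $\theta=\theta_0$, and the proofs of (1) and (4) use Theorem \ref{th1} and Lemma \ref{hidden} only there. They therefore apply with $\pi_\si=0$, with $\dot x^h=0$, and with $\Dir_{x^0_t}$ in place of $\Dir_{x^\theta_t}$ in $f_0^\theta$ and $g_0^\theta$. Lemma \ref{deriv} then needs only the continuity of $\nabla_\theta b$. Condition ({\bf B2}) reduces to the invertibility of $I(\theta_0)$ and to $\Xi_b(\theta)>0$ for $\theta\ne\theta_0$. In this way \eqref{lim} becomes exactly \eqref{RWlim}, now for observations of the solution itself and for every sequence $(\vv,n)$.
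\end{rem}

\section{The threshold for linear interpolation}\label{s5}

Let $\check\theta_{n,\vv}$ be the estimator obtained by omitting the bridges, that is, by taking $H^{\theta,k}=Y^{\theta,k}$ in \eqref{recon}. For Markov coefficients it coincides with $\hat\theta_{n,\vv}$. Our last result shows when it can be used in the presence of memory.

\begin{thm}\label{th3}
\begin{enumerate}
\item[\rm(1)] If $\vv^2\log n\to0$, then Theorem \ref{th2} holds for $\check\theta_{n,\vv}$.
\item[\rm(2)] Let $\vv\to0$ and $n\to\8$ with $\limsup\vv^2\log n>0$. There is a scalar model satisfying {\rm({\bf A1})--({\bf A3})}, {\rm({\bf B1})} and {\rm({\bf B2})} for which, along a subsequence with $\inf\vv^2\log n>0$,
\[
J^{1/2}(\check\theta_{n,\vv}-\theta_0)=N_n-\big(\tfrac14+o_P(1)\big)\vv\sqrt{\log n},
\]
where $N_n\to\mathcal N(0,1)$ in law.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By \eqref{bar}, Lemma \ref{hidden} holds without the bridges, with the bound $C\vv^2\dd\log n$. The proofs of Lemma \ref{onestep} and Theorem \ref{th1} then give the total variation bound $C(\vv+\sqrt\dd)\sqrt{\log n}$, which tends to zero. Section \ref{s4} is unchanged, except that the $\d t$ term in the proof of (4) is now $O(\sqrt{\dd\log n})$.

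(2) Take $r_0=T=1$ and $\dd=1/n$. Choose a subsequence $(\vv_j,n_j)$ with $\inf_j\vv_j^2\log n_j>0$, so sparse that
\[
\rho_j:=\vv_j\sqrt{2\dd_j\log n_j}\ \text{ decreases}\qquad\text{and}\qquad\vv_{j+1}/\rho_j\to0 .
\]
Then $\rho_{j+1}/\rho_j\to0$ as well. Let $\omega(\zeta,u)=\sup_{|s-s'|\le u}|\zeta(s)-\zeta(s')|$, and define
\[
\varphi_j(\zeta)=\Big(\frac{\rho_j}8-\Big|\omega(\zeta,\dd_j/4)-\frac{\rho_j}4\Big|\Big)^+,\qquad\varphi=\sup_j\varphi_j .
\]
The functional $\varphi$ is bounded and $2$-Lipschitz, and $\varphi(0)=0$. Consider the model
\[
b=0,\qquad\si=\theta(1+\varphi(\zeta)),\qquad\xi=0,\qquad\Theta=(1/2,2),\qquad\theta_0=1 .
\]
All the assumptions hold with $\pi_b=0$ and $\pi_\si=1$. Moreover $x^\theta=0$ and $J=2n$.

We work at stage $j$ and drop the index from $\vv,n,\dd,\rho$. The functionals $\varphi_i$ with $i<j$ vanish on $\{\|\zeta\|_\8\le\rho_{j-1}/16\}$, and $\|X\|_T=O_P(\vv)=o_P(\rho_{j-1})$. Outside an event of vanishing probability, we may therefore omit $\chi$ and replace $\varphi$ by $\psi=\sup_{i\ge j}\varphi_i$, both in the equation and in the estimator. We have $0\le\psi\le\rho/8$ and $\psi=\varphi_j+o(\rho)$ uniformly. In particular,
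\[
\|X-\vv B\|_T=O_P(\vv\rho)=o_P(\rho).
\]

Fix $t\in(0,1)$, and let $k=\lfloor t/\dd\rfloor$. L\'evy's modulus of continuity and the asymptotics of maxima of independent Gaussian variables give
\begin{align*}
\omega(X_t,\dd/4)&=\big(\tfrac12+o_P(1)\big)\rho,\\
\omega(Y^k_t,\dd/4)&=\tfrac14\max_{i<k}|y_{i+1}-y_i|=\big(\tfrac14+o_P(1)\big)\rho .
\end{align*}
Hence $\psi(X_t)/\rho\to0$ and $\psi(Y^k_t)/\rho\to1/8$ in probability. Put $\upsilon_k=\dd^{-1}\int_{\I_k}(1+\psi(Y^k_t))^2\d t$. Bounded convergence gives
\begin{equation}\label{ce}
\E\int_0^1\psi(X_t)^2\d t=o(\rho^2),\qquad\dd\sum_k\E\big|\upsilon_k^{-1}-1+\rho/4\big|=o(\rho).
\end{equation}

The minimiser of the contrast over $(0,\8)$ satisfies
\[
\check\theta^2=\vv^{-2}\sum_k\frac{(y_{k+1}-y_k)^2}{\upsilon_k}=\sum_k\upsilon_k^{-1}\Big(\triangle B_k+\int_{\I_k}\psi(X_t)\,\d B(t)\Big)^2,
\]
where $\triangle B_k=B(t_{k+1})-B(t_k)$. By the Cauchy--Schwarz inequality and the first bound in \eqref{ce}, the stochastic integrals contribute $o_P(\rho)$. Since $\upsilon_k$ is independent of $\triangle B_k$, the second bound gives
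\[
\check\theta^2=\sum_k(\triangle B_k)^2-\rho/4+o_P(\rho).
\]
This tends to $1$, so $\check\theta=\check\theta_{n,\vv}$ with probability tending to one. Finally,
\[
\sqrt{2n}\,(\check\theta-1)=(1+o_P(1))\sqrt{n/2}\,(\check\theta^2-1),\qquad\sqrt{n/2}\,\rho=\vv\sqrt{\log n}.
\]
Since $\sqrt{n/2}\,\big(\sum_k(\triangle B_k)^2-1\big)\to\mathcal N(0,1)$ in law, the claim follows.
\end{proof}

\end{document}
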